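\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}_K}
\newcommand{\Robs}{\mathcal{R}_{\mathrm{obs}}}
\newcommand{\Rhid}{\mathcal{R}_{\mathrm{hid}}}

\title{Minimax Regret for Every Number of Episodes\\ in Markov Games with an Observed Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning against an adversary who influences the unknown dynamics as well as the rewards. The adversary is the second player of a Markov game, and regret is measured against the value of that game. Let $H$ be the horizon, $S$ the number of states per layer, $A$ and $B$ the numbers of actions of the learner and the adversary, and $K$ the number of episodes. When the adversary's actions are observed and $B\le S$, we prove that for every $K$ the minimax regret is
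\[
\widetilde\Theta\Bigl(\min\bigl\{HK,\ (H^5SA)^{1/3}K^{2/3},\ \sqrt{H^3SABK}\bigr\}\Bigr),
\]
and that polynomial-time algorithms attain it. Hence the product $AB$ cannot be replaced by $A+B$, as it can in equilibrium learning. A $K^{2/3}$ phase is also unavoidable, even though nothing the adversary does is hidden. For larger $B$ the cost saturates. If $S\ge H$ and $K$ is large, the minimax regret is $\widetilde\Theta(\sqrt{H^3SA\min\{B,HS\}K})$, and once $B\ge HS$ it is the same whether or not the actions are observed. For $B>S\ge H$ and intermediate $K$, our bounds differ by at most $\widetilde O(H^{1/3})$. The lower bounds assume that $H$ is at least logarithmic in $S$.
\end{abstract}

\section{Introduction}

Adversarial MDPs \citep{evendar} measure how much harder reinforcement learning becomes when part of the environment is chosen by an adversary. When the adversary chooses only the rewards, the answer is now known. \citet{source} used variance-aware policy optimization to come within a factor $\sqrt H$ of the stationary rate, and \citet{litsuchiya} and \citet{b2omd} closed the remaining gap. To leading order, adversarial rewards cost nothing.

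We ask the same question for an adversary who also acts on the dynamics. Regret against the best policy in hindsight is then exponential in the horizon \citep{tian}. The standard benchmark is therefore the value of the Markov game between the learner and the adversary \citep{rmax,weihonglu,xie,tian}.

Throughout, $S$ bounds the number of states in \emph{each} layer, as in \citet{tian}.\footnote{\citet{source} count the states of all layers together, so their $S$ is our $HS$.} When the adversary's actions are observed, \citet{tian} give two incomparable bounds, $\widetilde O(\sqrt{H^5SABK})$ and $\widetilde O(H^2(SA)^{1/3}K^{2/3})$. The lower bound inherited from stationary MDPs is $\Omega(\sqrt{H^3SAK})$. It leaves open whether the factor $\sqrt B$ is needed, whether the exponent $2/3$ is ever the right one, and what the correct powers of $H$ are.

We answer these questions. Define
\begin{equation}\label{eq:phi}
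\Phi(J)=\min\bigl\{HK,\ (H^5SA)^{1/3}K^{2/3},\ \sqrt{H^3SAJK}\bigr\}.
\end{equation}
For $B\le S$, the minimax regret with observed actions is $\widetilde\Theta(\Phi(B))$ for every $K$, with no additive burn-in term (Corollary~\ref{cor:main}). For large $K$, an adversary with $B$ actions thus costs a factor $\sqrt B$ over a stationary MDP. When $S\ge H$, this factor keeps growing until $B=HS$ and then stops (Corollary~\ref{cor:large}). Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{l l c}
\hline
Result & Actions & Regret\\
\hline
\citet{xie} & observed & $\sqrt{H^4S^3A^3B^3K}$\\
\citet{tian} & observed & $\sqrt{H^5SABK}$\\
\citet{tian} & hidden & $(H^6SA)^{1/3}K^{2/3}$\\
\citet{liu2} & hidden & $H^{5/2}S\sqrt{AK}$\\
Lower bound for MDPs \citep{domingues} & either & $\sqrt{H^3SAK}$\\
\hline
This work, tight for $B\le S$ and all $K$ & observed & $\Phi(B)$\\
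This work, tight for $S\ge H$ and large $K$ & observed & $\sqrt{H^3SA\min\{B,HS\}K}$\\
This work, tight if moreover $B\ge HS$ & hidden & $H^2S\sqrt{AK}$\\
\hline
\end{tabular}
\caption{Regret against the value of the game. Logarithms are omitted, as are the additive terms of earlier bounds. \citet{liu2} state $H^{3/2}N\sqrt{AK}$ for $N$ states. We read $N$ as the total over all layers, the convention of \citet{liu1}.}
\label{tab}
\end{table}

The lower bounds make the learner search the same states many times. In each phase the adversary hides a slightly better route through a network. It then blocks that route and lowers the value of all other states a little, after which any of them may again be the better one. Two further ideas give the correct powers of $H$. Placing networks in series lets the values fall $H$ times more slowly. Placing them as alternatives, and advancing each only while the learner visits it, lets each network be reused about $H$ times.

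For the $K^{2/3}$ phase we give a new model-free algorithm, \emph{Level Descent}. Each state keeps one optimistic level and one weight per action. The local update pays only for the squares of its temporal-difference errors. As in \citet{source}, a total-variance argument bounds the sum of these squares without losing a factor of $H$.

\paragraph{Summary of contribution.}
\begin{itemize}
\item We determine the minimax regret with observed actions, up to logarithms, in all of $H,S,A,B,K$ when $B\le S$. In particular, no algorithm has regret $\widetilde O(\mathrm{poly}(H)\sqrt{S(A+B)K})$.
\item We introduce Level Descent, which has regret $\widetilde O((H^5SA)^{1/3}K^{2/3})$ without observing the adversary. For $B\ge S$ and $K\le S^4A/H$, no algorithm improves on it beyond logarithms, even one that observes the adversary.
\item For $S\ge H$ we determine the large-$K$ rate for every $B$. We do not obtain matching bounds for intermediate $K$ when $B>S$.
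\end{itemize}

\subsection{Related Work}

\paragraph{Stationary MDPs and adversarial rewards.}
\citet{azar} used the law of total variance to obtain the optimal leading term in stationary MDPs. \citet{zhang} removed the burn-in by a union bound over \emph{profiles}, which \citet{tiapkin} and \citet{source} carried over to adversarial rewards. Our Theorem~\ref{thm:obs-upper} is a further adaptation of that argument. Earlier bounds for adversarial rewards are due to \citet{rosenberg} and \citet{jin}. \citet{partial} study regret against the best policy when only some steps have adversarial transitions.

\paragraph{Markov games with observed actions.}
The value benchmark goes back to \citet{rmax}. Regret bounds were given by \citet{weihonglu}, \citet{xie} and \citet{tian}. Self-play, where the learner controls both sides, is a different problem. There \citet{nashvi} obtain the leading term $\sqrt{H^3SABK}$, and the sample complexity can scale with $A+B$ \citep{bai,ligen}. Our lower bound shows that this last improvement has no counterpart against an adversary.

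\paragraph{Markov games with hidden actions.}
\citet{tian} obtained the $K^{2/3}$ rate with V-learning, and \citet{liu1} made it adaptive to the adversary's non-stationarity. \citet{appel} proved a $\sqrt K$ bound for robust MDPs, in which the adversary moves after the learner. \citet{liu2} proved a $\sqrt K$ bound for simultaneous moves, against the stronger empirical Nash value. Their dependence on $S$, $A$ and $K$ is the same as in our Theorem~\ref{thm:hid-upper}, and our lower bounds show that it is optimal.

\section{Setting}

The state space $\cS$ consists of layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$, each of size at most $S$. They are followed by a terminal state, at which every value function is zero. At a state $s$, the learner picks $a\in[A]$ and the adversary simultaneously picks $b\in[B]$. The learner receives $r(s,a,b)\in[0,1]$ and moves to a state of the next layer drawn from $P(\cdot\mid s,a,b)$. We write $Pv(s,a,b)$ for the mean of $v$ at that state. The value of the game is given by
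\[
V^\star(s)=\max_{\mu\in\Delta_A}\min_{b}\sum_a\mu(a)\,(r+PV^\star)(s,a,b),
\]
and $\mu^\star(\cdot\mid s)$ denotes a maximizer. The regret over $K$ episodes is
\[
\Reg=K\,V^\star(s_1)-\sum_{k,h}r(s_{k,h},a_{k,h},b_{k,h}).
\]

The learner knows $K$ and the state and action sets, but neither $P$ nor $r$. It sees the states it visits and the rewards it receives. The adversary knows the game, the algorithm, and all past states and actions, but not the learner's private randomness.

With \textbf{observed actions} the learner sees $b$ after each step, and with \textbf{hidden actions} it does not. We write $\Robs$ and $\Rhid$ for the smallest worst-case expected regret in the two models, so $\Robs\le\Rhid$. All lower bounds assume
\begin{equation}\label{eq:size}
A,B\ge2,\qquad S\ge128,\qquad H\ge4\log_2S.
\end{equation}

In the upper bounds we normalize, writing $\rho=r/H$ and $v^\star=V^\star/H$. We call $w:\cS\to[0,1]$ a \emph{certificate} if
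\begin{equation}\label{eq:cert}
\sum_a\mu^\star(a\mid s)\,(\rho+Pw)(s,a,b)\ \ge\ w(s)\qquad\text{for all }s,b.
\end{equation}
Whenever $1/g$ is an integer, some certificate takes values in the grid $\{0,g,\dots,1\}$ and has $w(s_1)\ge v^\star(s_1)-Hg$; see Lemma~\ref{lem:grid}.

\section{Variance-Aware Level Descent}

Level Descent keeps an optimistic value at each state and lowers it by one grid step whenever the local learner fails to earn it.

\subsection{Variance Cancellation in Episodic Games}

Suppose an algorithm holds a function $v_k:\cS\to[0,1]$ at the start of episode $k$. Its temporal-difference errors are
\[
\xi_{k,h}=\rho_{k,h}+v_k(s_{k,h+1})-v_k(s_{k,h})\in[-1,2],
\]
where $\rho_{k,h}$ is the normalized reward received. Suppose that for some $\kappa\le1/4$ and $D\ge0$,
\begin{equation}\label{eq:local}
-\E\sum_{k,h}c_{k,h}\,\xi_{k,h}\ \le\ \kappa\,\E\sum_{k,h}\xi_{k,h}^2+D
\quad\text{both for }c_{k,h}=1\text{ and for }c_{k,h}=v_k(s_{k,h}).
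\end{equation}
Then
\begin{equation}\label{eq:cancel}
\E\sum_k\Bigl(v_k(s_1)-\sum_h\rho_{k,h}\Bigr)\ \le\ 6\kappa K+2D.
\end{equation}
The first choice of $c$ bounds the left side of \eqref{eq:cancel}. The second shows that the $HK$ squared errors sum to only $O(K+D)$. Lemma~\ref{lem:cancel} gives the proof.

\subsection{The Algorithm and Its Analysis}

\begin{algorithm}[h]
\caption{Level Descent}\label{alg:ld}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\kappa\in(0,1/4]$. Set $g=1/\lceil H/\kappa\rceil$ and $Y=2HSAK^2$.
\STATE Set $v(s)=1$ and $y(s,a)=1$ for all $s\in\cS$ and all $a$.
\FOR{each step of each episode, at the current state $s$}
\STATE Play $a$ with probability proportional to $1/y(s,a)$. Observe $\rho$ and $s'$.
\STATE Set $\xi=\rho+v(s')-v(s)$ and $y(s,a)\leftarrow(1-\kappa\xi)\,y(s,a)$.
\IF{$y(s,a)>Y$}
\STATE Set $v(s)\leftarrow v(s)-g$, and set $y(s,a')\leftarrow1$ for all $a'$.
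\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ld} uses $O(HSA)$ memory and never looks at $b$. If $v(s)=0$, then $\xi\ge0$ and no weight at $s$ grows, so the levels stay in $[0,1]$. Every level used in episode $k$ still has the value it had when the episode began. We call these values $v_k$.

We first verify \eqref{eq:local}. A \emph{run} is the sequence of visits to one state at one level. No weight ever exceeds $2Y$, so over a run
\[
\sum\log(1-\kappa\xi)=\sum_a\log y(s,a)\le A\iota,\qquad \iota=\log(2Y),
\]
where $y$ is taken at the end of the run, before any reset. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, each run satisfies
\[
-\sum\xi\le\kappa\sum\xi^2+A\iota/\kappa .
\]
The right side is nonnegative and the level is constant during a run. The inequality therefore remains true when its left side is multiplied by the level. Each state has at most $1/g+1\le2H/\kappa$ runs, so \eqref{eq:local} holds with
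\begin{equation}\label{eq:D}
D=2H^2SA\iota/\kappa^2.
\end{equation}

We next prove optimism. Let $w$ be the grid certificate, and let $G_k$ be the event that $v_k\ge w$ at every state. Fix $s$ and define
\[
M_k=\begin{cases}
0&\text{if }G_k\text{ fails},\\
1&\text{if }G_k\text{ holds and }v_k(s)>w(s),\\
\sum_a\mu^\star(a\mid s)\,y(s,a)&\text{if }G_k\text{ holds and }v_k(s)=w(s),
\end{cases}
\]
with $y$ taken at the start of episode $k$. Consider a visit to $s$ in the third case, and let $Z=\sum_a1/y(s,a)$. The sampling probability cancels the weight, so given $b$ the update changes $\sum_a\mu^\star(a\mid s)y(s,a)$ in expectation by
\[
-\frac{\kappa}{Z}\sum_a\mu^\star(a\mid s)\,\E[\xi\mid s,a,b].
\]
This is nonpositive by \eqref{eq:cert} and $v_k\ge w$. Reaching the level $w(s)$ leaves $M_k$ equal to one, and dropping below it makes $M_k$ zero. Hence $M_k$ is a nonnegative supermartingale and $\E M_k\le1$.

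To drop below $w(s)$, the learner must play an action with $y(s,a)>Y/2$. In the third case $Z\ge1/\min_ay(s,a)\ge1/M_k$, so this has conditional probability at most $2AM_k/Y$. Summing over states and episodes gives
\begin{equation}\label{eq:opt}
\Pr[G_k\text{ fails for some }k\le K]\le 2HSAK/Y=1/K.
\end{equation}

\begin{theorem}[Level Descent]\label{thm:ld}
Let $\iota=\log(4HSAK^2)$ and $\kappa=\min\{1/4,(H^2SA\iota/K)^{1/3}\}$. For every $B$, with hidden actions, Algorithm~\ref{alg:ld} satisfies
\[
\E[\Reg]\le11\,(H^5SA\iota)^{1/3}K^{2/3}+H.
\]
\end{theorem}
\begin{proof}
If $(H^2SA\iota/K)^{1/3}>1/4$, the bound exceeds $HK$. Otherwise, \eqref{eq:opt} gives $\E\sum_k(v^\star(s_1)-v_k(s_1))\le\kappa K+1$. Adding \eqref{eq:cancel} with $D$ from \eqref{eq:D} bounds the normalized regret by
\[
7\kappa K+4H^2SA\iota/\kappa^2+1=11\kappa K+1 .\qedhere
\]
\end{proof}

Running a bandit learner at each state against optimistic values is the principle of V-learning \citep{bai,tian}. Lowering values in discrete steps recalls delayed Q-learning \citep{strehl}. The update of $y$ is an unnormalized relative of log-barrier mirror descent \citep{weiluo}.

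\section{Observed Actions}

When $b$ is observed, the learner can estimate the dynamics of every triple $(s,a,b)$. We show that for $B\le S$, the better of this approach and Level Descent is optimal.

\subsection{Upper Bound}

\begin{theorem}[Observed actions]\label{thm:obs-upper}
With observed actions, a polynomial-time algorithm achieves, for every $K$,
\[
\E[\Reg]=O\Bigl(\sqrt{H^3SABK\log^3(2HSABK)}\Bigr).
\]
\end{theorem}

The algorithm is optimistic value iteration on an empirical game. Its values at a layer depend only on the sample counts and on samples from that layer onward. This is the downstream dependence isolated by \citet{source}. It permits a union bound over profiles, which yields \eqref{eq:local} with $D=\widetilde O(HSAB/\kappa)$. Appendix~\ref{apx:obs} contains the proof.

\subsection{Lower Bound}

\begin{theorem}[Lower bound from networks in series]\label{thm:lower1}
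Under \eqref{eq:size}, for every $K$,
\[
\Robs=\widetilde\Omega\bigl(\Phi(\min\{B,S\})\bigr).
\]
\end{theorem}

We outline the construction in normalized units, ignoring logarithms. The learner crosses $m\approx H$ butterfly networks of width about $S$. In phase $t$, each network hides one leaf--action pair, its \emph{needle}, which is worth an extra $\alpha/m$. Finding the needles takes about $mSA/\alpha^2$ episodes, and the phase ends before then.

The benchmark must hold against all of the adversary's actions at once. So the needle of phase $t$ must be good under the actions of earlier phases too, although in those phases it looked like any other pair. We arrange this by lowering ordinary leaves by $\alpha/m$ in each phase. An ordinary pair of an earlier phase is then worth at least as much as a needle of the current one. A bonus at the entrance compensates for the drop. Used routes keep their value, and the adversary blocks them. A butterfly remains well connected after about $S$ routes are blocked.

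With $J$ phases, the regret is of order $H\alpha K$, where $K\approx JmSA/\alpha^2$. Three resources limit $J$. There are only $B$ adversary actions, about $S$ routes, and about $m/\alpha$ levels in $[0,1]$. The last limit produces the exponent $2/3$. The proof is in Appendix~\ref{apx:lower}.

\begin{corollary}[Minimax regret for every $K$]\label{cor:main}
Under \eqref{eq:size}, if $B\le S$, then for every $K\ge1$,
\[
\Robs=\widetilde\Theta\Bigl(\min\bigl\{HK,\ (H^5SA)^{1/3}K^{2/3},\ \sqrt{H^3SABK}\bigr\}\Bigr),
\]
and a polynomial-time algorithm attains this rate.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:ld}, \ref{thm:obs-upper} and \ref{thm:lower1} with $\Reg\le HK$.
\end{proof}

The middle term is the smallest when $H^2SA\le K\le SAB^3/H$, so a $K^{2/3}$ phase appears once $B$ exceeds $H$. Taking $A=B=S$, $H=\lceil4\log_2S\rceil$ and $K$ large rules out every bound of the form $\widetilde O(\mathrm{poly}(H)\sqrt{S(A+B)K})$.

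\section{Many or Hidden Actions}

For large $B$, it is better to learn a certificate than a model. A certificate has only $HS$ coordinates, however many actions the adversary has.

\begin{theorem}[Hidden actions]\label{thm:hid-upper}
For every $B$ and $K$,
\[
\Rhid\le12H^2S\sqrt{AK\log(A(HK+1))}+H.
\]
\end{theorem}

The algorithm, which is not efficient, keeps a weight for each candidate certificate and tests the candidates by betting, as in \citet{appel}. It chooses its policy and stakes by solving a minimax problem, following exploration by optimization \citep{exo,foster}. To avoid losing a factor $\sqrt H$, the analysis places a stake only at histories where the candidate's inequality fails. See Appendix~\ref{apx:hid}.

Theorem~\ref{thm:hid-upper} corresponds to $J=HS$ in \eqref{eq:phi}, while Theorem~\ref{thm:lower1} stops at $J=S$. A second construction shows that for large $K$ the upper bound is the correct one.

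\begin{theorem}[Lower bound from alternative networks]\label{thm:lower2}
Under \eqref{eq:size}, if $S\ge H$, then for every $K$,
\[
\Robs=\widetilde\Omega\Bigl(\min\bigl\{HK,\ (H^4SA)^{1/3}K^{2/3},\ \sqrt{H^3SA\min\{B,HS\}K}\bigr\}\Bigr).
\]
\end{theorem}

Here the learner chooses among $n\approx H$ networks placed at different depths. All of them contain needles, but only one keeps its used routes at their value. That one alone supports the benchmark. The adversary advances a network's phase only while the learner visits it. The learner cannot tell which network is the real one, so it exhausts half of them on average before it exhausts that one. The adversary then discards the real network and reuses all the others at lower levels. This can be repeated $n$ times.

\begin{corollary}[All values of $B$]\label{cor:large}
Assume \eqref{eq:size} and $S\ge H$, and let $J=\min\{B,HS\}$. Then $\Robs=\widetilde\Theta(\Phi(J))$ whenever
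\[
B\le S,\qquad\text{or}\qquad K\le S^4A/H,\qquad\text{or}\qquad K\ge HSAJ^3.
\]
In all other cases, $\Robs$ lies between $\widetilde\Omega(H^{-1/3}\Phi(J))$ and $\widetilde O(\Phi(J))$. If $B\ge HS$, the same statements hold for $\Rhid$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:ld}, \ref{thm:obs-upper} and \ref{thm:hid-upper} give the upper bounds. In the first two cases $\Phi(\min\{B,S\})=\Phi(J)$, so Theorem~\ref{thm:lower1} applies. The minimum in Theorem~\ref{thm:lower2} is always at least $H^{-1/3}\Phi(J)$, and it equals $\Phi(J)$ in the third case.
\end{proof}

\section{Discussion}

An adversary who chooses rewards leaves the leading term of the regret unchanged. One who chooses among $B$ observed dynamics at each state multiplies it by $\sqrt{\min\{B,HS\}}$ when $S\ge H$, even against the weaker value benchmark.

The main case we leave open is $B>S$ with $K$ between $S^4A/H$ and $HSA\min\{B,HS\}^3$. Our two constructions do not combine there. In a series of networks, a future needle needs the routes of all earlier phases to keep their value, and reusing a network destroys those routes. We also do not determine the power of $H$ at large $K$ when $S<\min\{B,H\}$, or the rate for a small number of hidden actions.

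The adversary of Theorem~\ref{thm:lower2} reacts to the learner's visits. We do not know whether an oblivious adversary can force regret $H^2S\sqrt{AK}$.

{\small
\begin{thebibliography}{99}
\bibitem[Appel and Kosoy(2025)]{appel} A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem[Auer et al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Azar et al.(2017)]{azar} M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bai et al.(2020)]{bai} Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.
\bibitem[Brafman and Tennenholtz(2002)]{rmax} R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.
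\bibitem[Domingues et al.(2021)]{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Even-Dar et al.(2009)]{evendar} E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.
\bibitem[Foster et al.(2022)]{foster} D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Jin et al.(2020)]{jin} C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Lattimore and Szepesv\'ari(2020)]{exo} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem[Levy et al.(2023)]{levy} O. Levy, A. Cohen, A. Cassel, and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. \emph{ICML}, 2023.
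\bibitem[Li et al.(2022)]{ligen} G. Li, Y. Chi, Y. Wei, and Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. \emph{NeurIPS}, 2022.
\bibitem[Li and Tsuchiya(2026)]{litsuchiya} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Liu et al.(2026a)]{liu1} J. Liu, H. Luo, Z. Zhang, and L. J. Ratliff. Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.
\bibitem[Liu et al.(2026b)]{liu2} J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem[Liu et al.(2021)]{nashvi} Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.
\bibitem[Rosenberg and Mansour(2019)]{rosenberg} A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. \emph{ICML}, 2019.
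\bibitem[Schlisselberg et al.(2026a)]{source} O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
\bibitem[Schlisselberg et al.(2026b)]{partial} O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
\bibitem[Strehl et al.(2006)]{strehl} A. Strehl, L. Li, E. Wiewiora, J. Langford, and M. Littman. PAC model-free reinforcement learning. \emph{ICML}, 2006.
\bibitem[Tian et al.(2021)]{tian} Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.
\bibitem[Tiapkin et al.(2024)]{tiapkin} D. Tiapkin, E. Chzhen, and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. arXiv:2407.05704, 2024.
\bibitem[Wei et al.(2017)]{weihonglu} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. \emph{NeurIPS}, 2017.
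\bibitem[Wei and Luo(2018)]{weiluo} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[Xie et al.(2020)]{xie} Q. Xie, Y. Chen, Z. Wang, and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. \emph{COLT}, 2020.
\bibitem[Zhang(2026)]{b2omd} M. Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zhang et al.(2025)]{zhang} Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. \emph{Journal of the ACM}, 2025.
\end{thebibliography}
}

\appendix

\section{General Lemmas}

\subsection{Certificates on a Grid}

\begin{lemma}\label{lem:grid}
If $1/g$ is an integer, there is a certificate $w$ with values in $\{0,g,\dots,1\}$ and $w(s_1)\ge v^\star(s_1)-Hg$.
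\end{lemma}
\begin{proof}
For $s\in\cS_h$, let $w(s)=\max\{0,\ g\lfloor v^\star(s)/g\rfloor-(H-h)g\}$. Then $w\ge v^\star-(H-h+1)g$ on layer $h$, which gives the claim at $s_1$. The same bound on the next layer shows that the left side of \eqref{eq:cert} is at least $v^\star(s)-(H-h)g$. That side is also nonnegative, so it is at least $w(s)$.
\end{proof}

\subsection{Variance Handling}

The next proof applies the telescoping behind the continuation-value variance bound of \citet{source} along a single trajectory.

\begin{lemma}\label{lem:cancel}
Condition \eqref{eq:local} implies \eqref{eq:cancel}.
\end{lemma}
\begin{proof}
Fix an episode and write $v_h=v_k(s_{k,h})$. Then
\[
v_h^2+2v_h\xi_h+\xi_h^2=(\rho_h+v_{h+1})^2\le v_{h+1}^2+3\rho_h.
\]
Since $v_{H+1}=0$ and $\sum_h\rho_h\le1$, summing over $h$ gives $\sum_h\xi_h^2\le3-2\sum_hv_h\xi_h$.

Let $Q=\E\sum_{k,h}\xi_{k,h}^2$. The second case of \eqref{eq:local} yields $Q\le3K+2\kappa Q+2D$, so $Q\le6K+4D$. The left side of \eqref{eq:cancel} equals $-\E\sum_{k,h}\xi_{k,h}$. By the first case, it is at most $\kappa Q+D\le6\kappa K+2D$.
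\end{proof}

\subsection{Exponential Means}

\begin{lemma}\label{lem:mean}
Let $f_1,\dots,f_n\in[0,1]$ be i.i.d.\ with mean $m$ and variance $\sigma^2$. For $0<\kappa\le1/4$, let $\hat m=\kappa^{-1}\log\bigl(\frac1n\sum_ie^{\kappa f_i}\bigr)$. Then, for every $\iota>0$,
\[
\E\exp\bigl(\kappa n(\hat m-m-3\kappa\sigma^2)\bigr)\le1
\qquad\text{and}\qquad
\Pr\Bigl[\hat m<m-\frac{12\iota}{\kappa n}\Bigr]\le e^{-\iota}.
\]
\end{lemma}
\begin{proof}
Let $G_i=e^{\kappa(f_i-m)}-1$, with average $\bar G$, so that $\kappa(\hat m-m)=\log(1+\bar G)$. For $|z|\le1$ we have $z+z^2/3\le e^z-1\le z+z^2$. Hence
\[
\kappa^2\sigma^2/3\le\E G_i\le\kappa^2\sigma^2,\qquad \E G_i^2\le2\kappa^2\sigma^2,\qquad |G_i|\le1/2.
\]
It follows that $\E e^{G_i}\le e^{3\kappa^2\sigma^2}$ and $\E e^{-G_i/6}\le1$. The first bound and $\log(1+\bar G)\le\bar G$ prove the first claim. By the second bound and Markov's inequality, $n\bar G\ge-6\iota$ with probability at least $1-e^{-\iota}$. Now use $\log(1+z)\ge2\min\{z,0\}$ for $z\ge-1/2$.
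\end{proof}

\section{Observed Actions, Upper Bound}\label{apx:obs}

We prove Theorem~\ref{thm:obs-upper}. Let $X=HSAB$, $\iota=\log(2XK^2)$, $\ell=\lfloor\log_2K\rfloor+1$ and $\kappa=\sqrt{X\iota^3/K}$. We may assume $\kappa\le1/12$, since otherwise $\Reg\le HK$ suffices.

\subsection{Algorithm}

Write $x=(s,a,b)$. At the start of an episode, let $n(x)$ be the largest power of two not exceeding the number of past visits to $x$, or zero if there are none. Let $\bar P$ be the empirical distribution of the first $n(x)$ successors of $x$. Going backward through the layers, set $\bar Q(x)=1$ if $n(x)=0$, and otherwise
\[
\bar Q(x)=\rho(x)+\frac1\kappa\log\bigl(\bar Pe^{\kappa v}\bigr)(x)+\frac{12\iota}{\kappa\,n(x)}.
\]
The learner plays a maximin strategy of the matrix $\bar Q(s,\cdot,\cdot)$. It sets $v(s)$ to the smaller of one and the value of that matrix.

\subsection{Analysis}

We draw in advance an i.i.d.\ sequence of successors for each triple.

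\paragraph{Optimism.}
Apply the second claim of Lemma~\ref{lem:mean} to $v^\star$, for every triple and every sample size. With probability at least $1-1/K$, none of these events occurs. Since $\bar Q$ is monotone in $v$, backward induction then gives $\bar Q\ge\rho+Pv^\star$ and $v\ge v^\star$ in every episode.

\paragraph{Profiles.}
The profile of the interaction is the sequence $n_1,\dots,n_I$ of distinct count vectors that occur. Each count changes at most $\ell$ times, so $I\le X\ell+1$. A profile is determined by $I$ and by the index, if any, at which each count reaches each power of two. There are therefore at most $(X\ell+2)^{X\ell+1}$ profiles.

Fix a profile. Let $v^i$ and $\bar P^i$ be computed from the pre-drawn samples with the counts $n_i$. Define
\[
Z_x=\max\Bigl\{0,\ \max_{i:\,n_i(x)>0}\kappa\,n_i(x)\Bigl(\tfrac1\kappa\log\bigl(\bar P^ie^{\kappa v^i}\bigr)(x)-Pv^i(x)-3\kappa\Var_{P(\cdot\mid x)}(v^i)\Bigr)\Bigr\}.
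\]
Condition on the samples of all triples in layers after $h$. This fixes every $v^i$ on layer $h+1$, and every $Z_x$ in those later layers. The variables $Z_x$ of layer $h$ are then independent, and $\E e^{Z_x}\le I+1$ by Lemma~\ref{lem:mean}. Applying this for $h=1,\dots,H$ in turn gives $\E\exp(\sum_xZ_x)\le(X\ell+2)^X$. Sum over profiles and apply Jensen's inequality. For the profile that actually occurs,
\[
\E\sum_xZ_x\le(X\ell+1+X)\log(X\ell+2)=O(X\iota^2).
\]

\paragraph{Regret.}
Write $\bar Q_k$ and $v_k$ for the functions used in episode $k$. The maximin strategy guarantees $v_k(s)\le\E_a\bar Q_k(s,a,b)$ for every $b$. So for either choice of $c$ in \eqref{eq:local},
\[
-\E\sum_{k,h}c_{k,h}\,\xi_{k,h}\le\E\sum_{k,h}c_{k,h}\,(\bar Q_k-\rho-Pv_k)(x_{k,h}).
\]
The first visit to a triple contributes at most one to the right side. Each later visit to $x$ contributes at most
\[
3\kappa\Var_{P(\cdot\mid x)}(v_k)+\frac{Z_x+12\iota}{\kappa\,n(x)}.
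\]
The variance is at most the conditional second moment of $\xi_{k,h}$. The sum of $1/n(x)$ over these visits is at most $\ell$. Hence \eqref{eq:local} holds with $3\kappa$ in place of $\kappa$ and with $D=O(X\iota^3/\kappa)$. Lemma~\ref{lem:cancel} and optimism bound the normalized regret by $18\kappa K+2D+1=O(\sqrt{XK\iota^3})$. Multiplying by $H$ proves the theorem.\qed

\section{Hidden Actions, Upper Bound}\label{apx:hid}

We prove Theorem~\ref{thm:hid-upper}. Let $\iota=\log(A(HK+1))$, $\eta=\frac16\sqrt{\iota/(AK)}$ and $\gamma=36\eta$. We may assume $\gamma HSA\le1$, since otherwise the bound exceeds $HK$.

\subsection{Algorithm}

The learner privately rounds each normalized reward to $\{0,1/H\}$ without changing its mean. In this appendix $\rho_h$ is the rounded reward, and $R=\sum_h\rho_h$. A \emph{history} $\tau$ is an initial part of an episode, as the learner sees it, ending in a state.

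An \emph{environment} maps every history and action to a rounded reward and a next state. The set $\Omega$ of environments is finite. Drawing the randomness of the game, the adversary and the rounding in advance shows that, given the past, an episode is played against a random element of $\Omega$. That element is independent of the randomness the learner uses to act in the episode.

Let $\mathcal W$ be the set of functions from $\cS$ to the grid of step $1/(HK)$. The learner keeps a weight $p(w,f)$ for each $w\in\mathcal W$ and each deterministic policy $f$. The weights are initially equal and sum to one.

Let $\Pi_0$ be the set of Markov policies with $\pi(a\mid s)\ge\gamma/2$ everywhere. A \emph{plan} consists of a policy $\pi\in\Pi_0$ and a stake $\lambda^w(\tau)\in[0,\frac14\min_a\pi(a\mid s)]$ for each $w$ and each history $\tau$ ending in $s$. After executing $\pi$, the learner computes
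\[
\xi^w_h=\rho_h+w(s_{h+1})-w(s_h),\qquad x_h^w=\frac{\lambda^w(\tau_h)\,\xi_h^w}{\pi(a_h\mid s_h)}\in\Bigl[-\frac12,\frac12\Bigr],
\]
and updates
\[
p(w,f)\leftarrow p(w,f)\,e^{\eta(w(s_1)-R)}\prod_{h:\,f(s_h)=a_h}\frac1{1-x_h^w}.
\]
The update preserves the form $p(w,f)=p(w)\prod_s\mu^w(f(s)\mid s)$, where $\mu^w$ is a Markov policy. It multiplies $p(w)$ by
\[
F^w=e^{\eta(w(s_1)-R)}\prod_h\Bigl(1+\mu^w(a_h\mid s_h)\frac{x_h^w}{1-x_h^w}\Bigr).
\]
In each episode the learner draws its plan from a distribution that minimizes $\max_{\omega\in\Omega}\E_\omega\sum_wp(w)F^w$.

\subsection{Analysis}

Fix a distribution $M$ on $\Omega$ with full support. For $\pi\in\Pi_0$, let $\bar M^\pi$ be the MDP whose outcome distribution at $(s,a)$ is the conditional law of $(\rho_h,s_{h+1})$ given $(s_h,a_h)=(s,a)$, when $\pi$ plays against $M$. By induction on $h$, the policy $\pi$ has the same occupancy measure and expected return in $\bar M^\pi$ as against $M$.

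The next lemma applies the log-barrier on occupancy measures (see, e.g., \citealp{levy}) at a fixed point.

\begin{lemma}\label{lem:fixed}
There is $\pi\in\Pi_0$ with the following property. Let $q^\mu$ and $\bar v^\mu$ be the occupancy measure and expected return of a Markov policy $\mu$ in $\bar M^\pi$, and let $C^\mu=\sum_{s,a}q^\mu(s,a)/q^\pi(s,a)$. Then, for all $\mu,s,a$,
\[
\bar v^\mu+\gamma C^\mu\le\bar v^\pi+\gamma HSA,\qquad C^\mu\le\frac2\gamma,\qquad\frac{q^\mu(s)}{q^\pi(s,a)}\le\frac2\gamma.
\]
\end{lemma}
\begin{proof}
For $\pi'\in\Pi_0$, all transition probabilities of $\bar M^{\pi'}$ are positive. In this MDP, let $\pi$ maximize $\bar v^\pi+\gamma\sum_{s,a}\log q^\pi(s,a)$ over all Markov policies. The objective is strictly concave in the occupancy measure, so $\pi$ is unique.

First-order optimality gives the first inequality. The second follows from $\bar v^\pi\le1$ and $\gamma HSA\le1$. Applying the second to the policy that agrees with $\mu$ but plays $a$ at $s$ gives the third. With $\mu=\pi$, the third shows that $\pi\in\Pi_0$.

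Thus $\pi$ is the unique maximizer over the compact convex set $\Pi_0$ of a function that is jointly continuous in $(\pi',\pi)$. The map $\pi'\mapsto\pi$ is therefore continuous, and Brouwer's theorem gives a fixed point.
\end{proof}

\begin{lemma}\label{lem:plan}
Some plan satisfies $\E_MF^w\le1+36\eta^2HSA$ for every $w$.
\end{lemma}
\begin{proof}
Take $\pi$ from Lemma~\ref{lem:fixed}. Fix $w$ and drop it from the superscripts. Write $C=C^\mu$, which is at least one, and $\mu_h=\mu(a_h\mid s_h)$. For a history $\tau$ ending in $s$, let $m(\tau)=\sum_a\mu(a\mid s)\E_M[\xi\mid\tau,a]$. Define
\[
\Delta=\sum_h\frac{q^\mu(s_h)}{q^\pi(s_h)}\max\{-m(\tau_h),0\}.
\]
Since $m\ge-1$ and the states $s_h$ are distinct, $0\le\Delta\le C$.

Because $\pi$ is Markov, $a_h$ is independent of $\tau_h$ given $s_h$. So $\E[m(\tau_h)\mid s_h=s]$ is the mean of $\xi$ at $s$ under $\mu$ in $\bar M^\pi$. Telescoping in that MDP gives $\E\Delta\ge w(s_1)-\bar v^\mu$. We may therefore choose $\theta\in[0,1]$ with
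\[
\theta\,\E\Delta=\max\{w(s_1)-\bar v^\mu,0\}\le1.
\]

Use the stakes
\[
\lambda(\tau)=\eta\theta\,\frac{q^\mu(s)}{q^\pi(s)}\,\mathbf 1[m(\tau)<0].
\]
By Lemma~\ref{lem:fixed}, $\lambda(\tau)/\pi(a\mid s)\le1/18$, so the stakes are admissible and $|x_h|\le1/9$. Also $\sum_h\mu_h|x_h|\le2\eta C\le1/9$. Hence $\Sigma=\sum_h\mu_hx_h^2$ is at most $1/81$, and
\[
\E\Sigma\le4\eta^2\sum_{s,a}\frac{q^\mu(s,a)\,q^\mu(s)}{q^\pi(s,a)}\le4\eta^2C.
\]

We have $\E[\mu_hx_h\mid\tau_h]=\lambda(\tau_h)m(\tau_h)$. So $\sum_h\mu_hx_h=U-\eta\theta\Delta$, where $U$ is a sum of martingale differences with $\E U^2\le\E\Sigma$. Since $x/(1-x)\le x+2x^2$ for $|x|\le1/2$, we get $F\le e^G$ for
\[
G=\eta(w(s_1)-R)+U-\eta\theta\Delta+2\Sigma,\qquad |G|\le\eta+\tfrac19+\tfrac2{81}\le1.
\]
The choice of $\theta$ gives $\E G\le\eta(\bar v^\mu-\bar v^\pi)+8\eta^2C$. The four terms of $G$ have second moments at most $\eta^2C$, $4\eta^2C$, $\eta^2C$ and $\eta^2C$, respectively. For the third we used $\E(\theta\Delta)^2\le C\,\theta\E\Delta\le C$. Thus $\E G^2\le28\eta^2C$, and
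\[
\E F\le1+\E G+\E G^2\le1+\eta\bigl(\bar v^\mu-\bar v^\pi+\gamma C\bigr)\le1+36\eta^2HSA.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hid-upper}]
The set of plans is compact, and $\E_M\sum_wp(w)F^w$ is jointly continuous and linear in $M$. So the bound of Lemma~\ref{lem:plan} on this sum extends to every distribution $M$ on $\Omega$. By the minimax theorem, the learner's random plan multiplies the total weight by at most $1+36\eta^2HSA$ in expectation, against every environment. Let $Z$ be the final total weight. Jensen's inequality gives
\[
\E\log Z\le36\eta^2HSAK.
\]

Let $w\in\mathcal W$ be the certificate of Lemma~\ref{lem:grid}. Average the inequality $\log Z\ge\log p(w,f)$ over $f$ with $f(s)\sim\mu^\star(\cdot\mid s)$. Using $-\log(1-x)\ge x$, we obtain
\[
\log Z\ge-HS\iota+\eta\sum_k(w(s_1)-R_k)+\sum_{k,h}\mu^\star(a_{k,h}\mid s_{k,h})\,x^w_{k,h}.
\]
Given the past, the plan and $b_{k,h}$, each term of the last sum has nonnegative mean by \eqref{eq:cert}. The normalized regret is therefore at most
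\[
1+HS\iota/\eta+36\eta HSAK=1+12HS\sqrt{AK\iota}.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{apx:lower}

One family of games proves both lower bounds. Assume \eqref{eq:size}. Let $W=2^d$ be the largest power of two with $W\le S/2$, so that $W\ge64$. Set
\[
\bar H=\Bigl\lfloor\frac H{4d+4}\Bigr\rfloor\ge1,\qquad\bar T=\Bigl\lfloor\frac W{2d+2}\Bigr\rfloor\ge1.
\]
Then $\bar H=\widetilde\Omega(H)$ and $\bar T=\widetilde\Omega(S)$.

\begin{proposition}\label{prop:lower}
Let $n,m,E,T$ be positive integers with $n=1$ or $m=1$, and let $J=ET$. Suppose that
\[
nm\le\bar H,\qquad E\le\min\{n,S/4\},\qquad T\le\bar T,\qquad J\le B-1,\qquad nJ\le K.
\]
Then, for an absolute constant $c>0$,
\[
\Robs\ge cH\min\Bigl\{K,\ \frac{mK}J,\ \sqrt{nmSAJK}\Bigr\}.
\]
\end{proposition}

The game has $n$ \emph{modules}, each made of $m$ networks in series. Play is divided into $E$ \emph{eras}, and within an era each module passes through at most $T$ \emph{phases}. Set
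\[
L=\Bigl\lfloor\frac K{nJ}\Bigr\rfloor,\qquad p=\frac1{2m},\qquad\alpha=\min\Bigl\{\frac14,\ \frac m{2J},\ \frac1{100}\sqrt{\frac{mWA}L}\Bigr\},\qquad\theta_j=\frac12-jp\alpha.
\]
For $j\in[J]$ we have $1/4\le\theta_j\le\theta_j+\alpha\le3/4$.

\subsection{The Random Game}

\paragraph{Outcomes.}
There are two absorbing chains, \emph{win} and \emph{lose}. The win chain pays one in each of the last $\lfloor H/2\rfloor$ layers, and all other rewards are zero. A \emph{lottery} $\theta$ is a transition to win with probability $\theta$ and to lose otherwise.

\paragraph{Networks.}
A butterfly network has levels $0,\dots,d$, each a copy of $\{0,1\}^d$. Nodes at level $0$ are \emph{inputs}, and nodes at level $d$ are \emph{leaves}. From level $l-1$, the edge labelled by the learner's action $a$ overwrites bit $l$ with the parity of $a$. There is one path from each input to each leaf, and every node lies on exactly $W$ of these $W^2$ paths.

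\paragraph{Layout.}
The $nm$ networks occupy consecutive layers, module by module, starting at layer $3$. Beside them run $E$ \emph{lanes}, one per era. A lane is a chain of states starting at layer $2$, like the waiting chain of \citet{domingues}. Its state in the layer just before module $i$ is its \emph{gate} to that module. At a gate, odd actions leave the lane and even actions continue along it. Continuing past the last gate leads to lose.

Each layer has at most $W+E+2\le S$ states. Every play is absorbed by layer $3+nm(d+1)\le3+H/4$, before any reward is paid. The return is therefore $\lfloor H/2\rfloor$ times the indicator of winning.

\paragraph{Planted paths.}
Independently for each era and each network, we draw $T$ vertex-disjoint paths, one per phase. The first $t-1$ of them contain fewer than $W/2$ nodes, so they meet fewer than $W^2/2$ of the input--leaf paths. Some input therefore has at least $W/2$ paths that avoid them. In a fixed order, take the first such input and its first $W/2$ such paths.

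Choose path $t$ uniformly among these, and choose an action uniformly from $[A]$. The leaf of the path together with this action is the \emph{needle} of phase $t$. Given the earlier paths, the input of path $t$ is determined, and the needle is uniform on a set of $WA/2$ pairs.

Finally, independently of the paths, draw a uniformly random sequence of distinct modules $i_1,\dots,i_E$. We call $i_e$ the \emph{real} module of era $e$.

\paragraph{Transitions.}
The adversary's actions are the pairs $(e,t)\in[E]\times[T]$, numbered $j=(e-1)T+t$, and one further action \textsf{close}. Any remaining actions are copies of \textsf{close}. Except at gates, \textsf{close} acts as $j=1$. The \emph{nominal} transitions are as follows.
\begin{itemize}
\item At $s_1$, the action $(e,t)$ leads to lane $e$.
\item Suppose the learner leaves lane $e$ at its gate to module $i$. Under \textsf{close} it moves to lose. Under an action with phase $t$, let $j=(e,t)$. With probability $1/2$ the learner gets the lottery $1-\theta_j$. Otherwise it moves to the input of path $(e,t)$ in the first network of module $i$.
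\item At a non-leaf node, under $j=(e,t)$, the learner follows its edge. The exception is an edge into a path $(e,t')$ with $t'<t$, which is replaced by the lottery $\theta_j$.
\item At a leaf, under $j=(e,t)$, the play stops with probability $p$. It then ends in the lottery $\theta_j+\alpha$ if the learner played the needle of $(e,t)$, and in the lottery $\theta_j$ otherwise. With probability $1-p$ the learner moves to the input of path $(e,t)$ in the next network of the module. If there is no next network, it gets the lottery $\theta_j$ instead.
\end{itemize}
The game differs from the nominal transitions in two ways. First, every node on a path $(e,t)$ of the real module $i_e$ is \emph{frozen} at $j=(e,t)$, meaning that it treats every action $j'>j$ as $j$. Second, at the gate of lane $e$ to module $i_e$, \textsf{close} acts as phase $1$. No node is frozen twice, because the real modules are distinct and the paths of an era are disjoint.

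\begin{lemma}\label{lem:value}
Every realization of the game has $V^\star(s_1)\ge\lfloor H/2\rfloor(1/2+\alpha/6)$.
\end{lemma}
\begin{proof}
Consider the policy that leaves lane $e$ at module $i_e$, follows the path through each frozen node, and plays the needle at each frozen leaf. Let $G_u=1-(1-p)^{m-u+1}$, so that $G_{m+1}=0$ and $G_u=p+(1-p)G_{u+1}$. We show by backward induction that, from a node frozen at $j$ in the $u$th network of its module, this policy wins with probability at least $\theta_j+\alpha G_u$ against every adversary. By freezing, it suffices to consider actions $j'\le j$.

Consider a leaf. If $u<m$, then $m>1$, so $n=E=1$ and the next input is frozen at $j'$. If $u=m$, the continuation is the lottery $\theta_{j'}$. In both cases the continuation is worth at least $\theta_{j'}+\alpha G_{u+1}$. For $j'=j$ the needle applies, and the total is at least $\theta_j+\alpha G_u$. For $j'<j$ the total is at least
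\[
\theta_{j'}+(1-p)\alpha G_{u+1}=\theta_{j'}-p\alpha+\alpha G_u\ge\theta_j+\alpha G_u.
\]

Now consider a non-leaf node. The paths of an era are disjoint, so the edge along the path can be replaced only if $j'$ belongs to an earlier era. In that case $E>1$ and hence $m=1$. The replacement is worth $\theta_{j'}\ge\theta_j+p\alpha=\theta_j+\alpha G_1$.

Finally, $G_1\ge1-e^{-1/2}\ge1/3$. Under every action, the gate of lane $e$ to $i_e$ is worth at least $\frac12(1-\theta_j)+\frac12(\theta_j+\alpha/3)$ for some $j$. This holds in every lane.
\end{proof}

\subsection{The Adversary}

At the start of era $e$, the modules $i_1,\dots,i_{e-1}$ are closed and all others are open. For an open module $i$, let $c_i$ count the past episodes of this era in which the learner left the lane at $i$.

In each episode the adversary plays $(e,1)$ at $s_1$. At the gate to an open module $i$, and inside it, the adversary plays $(e,1+\lfloor c_i/L\rfloor)$. Everywhere else it plays \textsf{close}.

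A module is \emph{exhausted} when $c_i$ reaches $TL$. If $i\ne i_e$, it is then closed for the rest of the era. If $i=i_e$, the era ends. Let $\tau$ be the last episode of era $E$. After episode $\tau$ the adversary plays a minimax policy, so later episodes have nonnegative expected regret.

Up to episode $\tau$, only nominal transitions occur. Nodes frozen in earlier eras lie in closed modules. Nodes frozen in earlier phases of the current era cannot be entered. The adversary never plays \textsf{close} at the gate to the current real module.

\begin{lemma}\label{lem:duration}
$\E\min\{\tau,K\}\ge nJL/4$.
\end{lemma}
\begin{proof}
Extend the learner beyond episode $K$ so that it always leaves the lane at an open module. Then every era ends. Nominal transitions do not depend on the real modules. So during era $e$, the learner's observations depend on $i_e,\dots,i_E$ only through whether each exhausted module is $i_e$.

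The number $N_e$ of modules exhausted in era $e$ is therefore u\-ni\-form on $\{1,\dots,n-e+1\}$. We have $TL\sum_eN_e\le\tau$, and also $TL\sum_eN_e\le nJL\le K$. Since $E\le n$,
\[
\E\min\{\tau,K\}\ge TL\sum_{e=1}^E\frac{n-e+2}2\ge\frac{nETL}4.\qedhere
\]
\end{proof}

A \emph{hit} is a step at which the learner plays the needle belonging to the adversary's current action. We bound hits by the change-of-measure argument of \citet{auer}.

\begin{lemma}\label{lem:hits}
The expected number of hits up to episode $\min\{\tau,K\}$ is at most $nmJL/24$.
\end{lemma}
\begin{proof}
Fix an era $e$, a phase $t$, and a network in a module $i$. Condition on the real modules and on all planted paths and needles, except those of this network and era in phases $t$ and later. The needle $z$ of phase $t$ is then uniform on a set of $M=WA/2\ge64$ pairs.

Stop the interaction when module $i$ completes phase $t$ of era $e$, when era $e$ ends, or after episode $K$, whichever comes first. Until then, later paths have no effect on the observations, and path $t$ is not yet blocked. The adversary's actions are functions of the history and the real modules. So the law $\mathbb P_z$ of the stopped observations depends on $z$ only through the increase from $\theta_j$ to $\theta_j+\alpha$ in this phase. Let $\mathbb P_0$ be the law without that increase.

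Let $N_z$ count the plays of $z$ in this phase, so that $\sum_zN_z\le L$. We have $\mathrm{kl}(\theta_j,\theta_j+\alpha)\le6\alpha^2$. The chain rule and convexity of relative entropy give
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\le6p\alpha^2\,\E_0N_z.
\]
Pinsker's inequality yields $\E_zN_z\le\E_0N_z+L\sqrt{3p\alpha^2\,\E_0N_z}$. Averaging over $z$ and using the choice of $\alpha$,
\[
\frac1M\sum_z\E_zN_z\le\frac LM+L\sqrt{\frac{3p\alpha^2L}M}\le\frac L{64}+\frac{\sqrt3\,L}{100}\le\frac L{24}.
\]
There are $nmJ$ choices of era, phase and network.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider an episode $k\le\tau$. Give potential $1/2$ to $s_1$ and the lanes, one to win, and zero to lose. Give potential $\theta_j$ to the nodes of an open module in which the adversary plays $j$. A nominal transition raises the expected potential by $p\alpha$ at a hit, and does not raise it otherwise. The learner therefore wins with probability at most $1/2$ plus $p\alpha$ times its expected number of hits.

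By Lemmas~\ref{lem:value}, \ref{lem:duration} and \ref{lem:hits}, the regret averaged over the random game satisfies
\[
\frac{\E[\Reg]}{\lfloor H/2\rfloor}\ge\frac\alpha6\cdot\frac{nJL}4-p\alpha\cdot\frac{nmJL}{24}=\frac{\alpha\,nJL}{48}\ge\frac{\alpha K}{96}.
\]
Some realization of the game attains at least this average. Substituting $\alpha$, with $L\le K/(nJ)$ and $W\ge S/4$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower1}]
Take $n=E=1$ and $m=\bar H$. Let $J_0=(mK/(SA))^{1/3}$ and
\[
T=\max\bigl\{1,\ \lfloor\min\{J_0,\,B-1,\,\bar T,\,K\}\rfloor\bigr\}.
\]
If $T=1$, then $mK/T\ge K$. Otherwise $T\le J_0$, and $mK/T\ge\sqrt{mSATK}$. In both cases Proposition~\ref{prop:lower} gives $\Robs\ge cH\min\{K,\sqrt{mSATK}\}$.

Now $T\ge\frac12\min\{J_0,B-1,\bar T,K\}$, and $T\ge K/2$ implies $\sqrt{mSATK}\ge K$. Hence
\[
\Robs=\Omega\Bigl(H\min\bigl\{K,\ (\bar H^2SA)^{1/3}K^{2/3},\ \sqrt{\bar HSA\min\{B,\bar T\}K}\bigr\}\Bigr).\qedhere
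\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
If $K\le\bar HSA$, Proposition~\ref{prop:lower} with $n=E=T=1$ and $m=\bar H$ gives $\Robs\ge cHK$. Otherwise take $m=1$ and $n=\bar H$, so that $n\le H/4\le S/4$. Let
\[
J_0=\Bigl(\frac K{nSA}\Bigr)^{1/3},\quad J^\star=\min\{J_0,\,B-1,\,n\bar T\},\quad T=\min\{\bar T,\lfloor J^\star\rfloor\},\quad E=\Bigl\lfloor\frac{J^\star}T\Bigr\rfloor.
\]
Then $J^\star\ge1$, $1\le E\le n$, $J^\star/2\le J\le J^\star$, and $nJ\le nJ_0^3\le K$. Since $J\le J_0$, the last term in Proposition~\ref{prop:lower} is the smallest. Therefore
\[
\Robs=\Omega\Bigl(H\min\bigl\{(\bar HSA)^{1/3}K^{2/3},\ \sqrt{\bar HSA\min\{B,\bar H\bar T\}K}\bigr\}\Bigr).\qedhere
\]
\end{proof}

\end{document}
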